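\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}

\title{Timing and Route Selection with Many Agents:\\ Cooperation, Competition, and Flocks by Tiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Liu solved a Stackelberg game in which two agents with a common marginal travel cost choose arrival times and routes. We study this game with any number of agents and routes. Since best responses need not exist in continuous time, we work with limits of approximate subgame perfect equilibria, and we determine them in three regimes. Sufficiently small differences between territories produce a single flock, and sufficiently large ones produce a cascade of lone arrivals. Both results allow individual marginal costs. With a common marginal cost, tiers of similar territories, separated by gaps that are large in a strength-dependent sense, produce one flock per tier with explicit times and routes. For equally spaced territories and a common marginal cost, our thresholds for the first two outcomes are exact. The three regimes are not exhaustive, and we show that outside them the strongest agent need not arrive first. For two agents we solve the game for all marginal costs, and find that the previously proposed ``neutrality'' state never occurs.
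\end{abstract}

\section{Introduction}

Migrating birds are partners on the way and rivals on arrival. Flocking is associated with better survival \cite{beauchamp}, while the date of arrival affects which breeding site a bird obtains \cite{janiszewski}. The choice of route interacts with both effects, since a large flock can afford an exposed route that a lone bird would avoid.

Much of the game theory of group formation asks which partitions of a population are stable \cite{banerjee,bogomolnaia}. Sequential models also describe when each group moves. In Kokko's model \cite{kokko}, agents compete for territories without gaining from company, and they arrive one by one in order of strength. Wang, DuBay and Liu \cite{wdl} added a benefit from simultaneous arrival in a game with $N$ agents and no route choice. Wang, Moharrami and Liu \cite{wml} let two agents share this benefit within a time window.

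The closest work is that of Wang and Liu \cite{wl}, who introduced route selection. Their Theorem~1 lists the equilibrium outcomes for two agents, two routes and a common marginal travel cost, and their Corollary~3 gives the possible forms for $n$ routes. With more agents a new difficulty appears. An agent that leaves a flock may take followers along, and each follower may desert in turn.

In this paper we treat $N$ agents and $n$ routes, using limits of approximate subgame perfect equilibria (SPEs). Theorem~\ref{th:main} determines the outcome under each of three explicit conditions: small gaps between territories, large gaps, and, for a common marginal cost, well separated tiers. Theorem~\ref{th:equal} shows that the first two conditions are sharp when gaps are equal and the marginal cost is common. Theorem~\ref{th:two} solves the two-agent game for arbitrary marginal costs and contains \cite[Theorem~1]{wl}. For $N\ge3$ we do not solve the game for all parameter values. We rely on the accounts of \cite{wdl} in \cite{wml,wl}, and claim no priority for the one-route special cases of our theorems.

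Section~\ref{sec:model} defines the game, and Section~\ref{sec:eq} presents the equilibria. Section~\ref{sec:disc} compares them with earlier results and gives two examples outside the three regimes. Section~\ref{sec:conc} concludes. Full proofs are in the Appendix.

\section{Game Model and Preliminaries}\label{sec:model}

We use the model of \cite{wl} with $N\ge2$ agents. Their strengths are $\beta_1>\dots>\beta_N>0$, the territories have qualities $E_1>\dots>E_N>0$, and the routes have difficulties $1\le\delta_1<\dots<\delta_n$. Agent $i$ chooses an arrival time $t_i\in\mathbb R$ and a route $x_i$. We write $a_i=1/\beta_i$, $\beta_{N+1}=0$ and $D_j=E_j-E_{j+1}$.

\subsection{Assumptions}

\noindent(1) Agents are \emph{ranked} by arrival time, and rank $\rho$ receives territory $\rho$.

\noindent(2) Agents that arrive simultaneously are ranked by strength.

\noindent(3) Agents commit to their actions in the order $1,\dots,N$, each observing all previous actions. The words \emph{predecessor} and \emph{successor} refer to this order.

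\subsection{The utility function}

A \emph{flock} consists of all agents with a given time and route; it may have one member. If agent $i$ has rank $\rho_i$ and its flock has size $\mu_i$, its utility is
\[
u_i=E_{\rho_i}-\frac{(t_i-t_o)^2}{\beta_i}-c_o^i\delta_{x_i}-\frac{r}{\mu_i\delta_{x_i}} .
\]
Here $t_o$ is the optimal arrival time, $c_o^i>0$ is the marginal travel cost, and $r>0$ is the nominal risk.

Call $y_i=(t_o-t_i)|t_o-t_i|$ the \emph{lead} of agent $i$, so that a larger lead means an earlier arrival. Put
\begin{align*}
f_i(\mu,x)&=c_o^i\delta_x+r/(\mu\delta_x),\\
G_i(\mu,x)&=\min\nolimits_{x'}f_i(1,x')-f_i(\mu,x),
\end{align*}
and $G_i(\mu)=\max_xG_i(\mu,x)$. A maximizing route is \emph{$\mu$-optimal} for $i$. The flocking gain $G_i(\mu)$ is strictly increasing in $\mu$, and $G_i(1)=0$. With a common marginal cost we write $G$ for $G_i$. Up to an additive constant, $u_i$ equals the payoff
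\[
v_i=E_{\rho_i}+G_i(\mu_i,x_i)-a_i|y_i| .
\]

An exact SPE may fail to exist, because an agent that wants to arrive just before another has no best response. This was noted in \cite{wml} for the time-window game. Here it already happens after $t_1=t_o$ when $N=2$ and $D_1>G_2(2)$.

We call a pure strategy profile an \emph{$\epsilon$-SPE} if, after every history, the mover's action is optimal whenever an optimal action exists, and is within $\epsilon$ of the supremum otherwise. Payoffs are bounded above, so backward induction produces an $\epsilon$-SPE. A \emph{limit SPE} is a limit of outcomes of $\epsilon$-SPEs as $\epsilon\to0$, along which routes, ranks and flocks are constant. Arriving at $t_o$ on a $1$-optimal route guarantees $v_i\ge E_N$. Equilibrium leads are therefore bounded, and a limit SPE always exists.

Throughout, we fix an arbitrary sequence of $\epsilon$-SPEs with $\epsilon\to0$. Histories and actions may depend on $\epsilon$, and $v_i$ denotes the payoff under equilibrium play after the history in question. We write $A\lesssim B$ if $\limsup(A-B)\le0$, $A\ll B$ if $\limsup(A-B)<0$, and $A\approx B$ if $A-B\to0$. All other assertions about play are meant for small $\epsilon$.

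\section{Equilibrium Analysis}\label{sec:eq}

We first treat $N$ agents, then equally spaced territories, and finally two agents.

\subsection{The $N$-agent $n$-route game}

We begin with a payoff guarantee that holds in every subgame. Let $\gamma\ge0$ satisfy
\begin{equation}\label{eq:gamma}
E_{\rho+\mu-1}+G_i(\mu)\le E_\rho+\gamma
\end{equation}
whenever $\mu\le i$ and $\rho+\mu-1\le N$. Define
\[
\bar y_i=\sum_{j=i}^{N-1}\beta_{j+1}(D_j+\gamma),\qquad W_i=E_i-a_i\bar y_i .
\]

\begin{prop}\label{pr:guar}
Consider any history at which agent $i$ moves. Let an index $j\ge i$, a rank $\rho$ and a lead $y\ge0$ satisfy:
\begin{itemize}
\item[(a)] at most $\rho-1-(j-i)$ predecessors of $i$ have lead above $y$;
\item[(b)] $E_\rho+\gamma-a_qy\lesssim W_q$ for every $q>j$.
\end{itemize}
Then $v_i\gtrsim E_\rho-a_i\bigl(y+\gamma\sum_{q=i+1}^j\beta_q\bigr)$. In particular, $v_i\gtrsim W_i$ after every history at which $i$ has yet to move.
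\end{prop}

\noindent\emph{Proof Sketch:} Agent $i$ chooses a lead such that the weakest member of any flock joining or passing it would receive less than its own guarantee.

\smallskip
Now suppose that the marginal cost is common. Split $\{1,\dots,N\}$ into consecutive blocks $B_k=\{s_k,\dots,\ell_k\}$ of sizes $m_k$, for $k=1,\dots,K$. Put
\[
\Lambda=\max_i\sum_{j=i}^N\frac{\beta_j}{\beta_i},\qquad
\theta_\ell=1-\max\Bigl\{\frac{\beta_{\ell+1}}{\beta_\ell},\frac{\beta_{\ell+2}}{\beta_{\ell+1}}\Bigr\},
\]
so that $1\le\Lambda\le N$ and $0<\theta_\ell<1$. We call the blocks \emph{tiers} if:

\smallskip
\noindent(T1) $D_j<G(\mu)-G(\mu-1)$ whenever $j,j+1\in B_k$ and $2\le\mu\le m_k$;

\noindent(T2) $\theta_\ell D_\ell\ge8\Lambda G(N)$ for $\ell=\ell_1,\dots,\ell_{K-1}$.

\smallskip
For tiers we take $\gamma=G(N)$. Set $L_K=Y_K=0$, and for $1\le k<K$ set
\begin{align}
L_k&=L_{k+1}+\beta_{\ell_k+1}(D_{\ell_k}-2\gamma),\notag\\
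Y_k&=Y_{k+1}+\beta_{\ell_k+1}\bigl(D_{\ell_k}+G(m_k)-G(m_{k+1})\bigr).\label{eq:Y}
\end{align}
A history is \emph{good} if, for each $k<K$, every agent of $B_k$ that has moved has lead at least $L_k$.

\begin{prop}\label{pr:sort}
Assume that the blocks are tiers. After a good history, the agents yet to move satisfy the following for each $k<K$.
\begin{itemize}
\item[(i)] Each $i\le\ell_k$ has rank at most $\ell_k$ and lead at least $L_k$.
\item[(ii)] Each $i\ge\ell_k+2$ has lead below $L_k$. So does $i=\ell_k+1$ if its rank exceeds $\ell_k$.
\end{itemize}
\end{prop}

\noindent\emph{Proof Sketch:} A member of $B_k$ with lead below $L_k$ would let agent $\ell_k+1$ into the first $\ell_k$ ranks. Weaker agents cannot afford the lead $L_k$.

\begin{prop}\label{pr:tier}
Assume that the blocks are tiers, and put $V_k=E_{s_k}+G(m_k)-a_{s_k}Y_k$. After a good history at which $s_k$ moves, $v_{s_k}\gtrsim V_k$. If $s_k$ ends with rank at least $s_k$, then $v_{s_k}\approx V_k$, each $i\ge s_k$ has rank $i$, and each $B_{k'}$ with $k'\ge k$ is a flock with lead $\approx Y_{k'}$ on an $m_{k'}$-optimal route.
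\end{prop}

\noindent\emph{Proof Sketch:} If the first member of a tier chooses too small a lead, the second arrives just before it and takes along the rest of the tier and agent $\ell_k+1$. The same threat stops any member from founding a cheaper flock further back.

\begin{theo}\label{th:main}
In the $N$-agent $n$-route game, every limit SPE has the stated form in each of the following cases.

\noindent(1) \emph{Cooperation.} Suppose that some route $x$ that is $N$-optimal for agent $1$ satisfies
\[
E_1-E_j<G_j(N,x)-G_j(N-j+1),\quad 2\le j\le N .
\]
Then all agents arrive at $t_o$ in one flock, on a route that is $N$-optimal for agent $1$.

\noindent(2) \emph{Competition.} Suppose that $E_\rho-E_{\rho+\mu-1}>G_i(\mu)$ whenever $2\le\mu\le i$ and $\rho+\mu-1\le N$. Then each agent $i$ travels alone, on a route that is $1$-optimal for it, and arrives at $t_o-\sqrt{y_i^*}$, where
\[
y_i^*=\sum_{j=i}^{N-1}\beta_{j+1}(E_j-E_{j+1}).
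\]

\noindent(3) \emph{Flocks by tiers.} Suppose that the marginal cost is common and that (T1) and (T2) hold. Then the flocks are $B_1,\dots,B_K$. Flock $B_k$ takes an $m_k$-optimal route and arrives at $t_o-\sqrt{Y_k}$, with $Y_k$ given by \eqref{eq:Y}.

In all three cases agent $i$ obtains territory $i$, and the limit SPE is unique up to ties between routes.
\end{theo}

The cases can be read as follows.
\begin{itemize}
\item Case (1): Each agent joins because it expects its successors to join. This is the bandwagon argument of Farrell and Saloner \cite{farrell}.
\item Case (2): Each agent just deters the next, as in Kokko's cascade \cite{kokko}. The leads have the form of the lowest envy-free prices in position auctions \cite{edelman,varian}. What the theorem adds is that no flock of any size, on any route, upsets the cascade.
\item Case (3): By \eqref{eq:Y}, the strongest member of each later flock is indifferent between its own place and the \emph{last} place in the flock ahead. For any strengths and routes, every partition into consecutive blocks arises for an open set of territory qualities.
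\end{itemize}

\subsection{Equally spaced territories}

For a common marginal cost, define
\[
D_-=\min_{1\le\mu<N}\frac{G(N)-G(\mu)}{N-\mu},\qquad
D_+=\max_{1<\mu\le N}\frac{G(\mu)}{\mu-1}.
\]
Then $D_-\le G(N)/(N-1)\le D_+$.

\begin{theo}\label{th:equal}
Suppose that the marginal cost is common and that $D_j=D$ for all $j$.

\noindent(1) If $D<D_-$, every limit SPE is a single flock at $t_o$. If $D>D_-$, none is.

\noindent(2) If $D>D_+$, every limit SPE is the cascade of Theorem~\ref{th:main}(2). If $D<D_+$, none is.
\end{theo}

Neither threshold depends on the strengths. With one route they are $D_-=r/(N(N-1)\delta_1)$ and $D_+=r/(2\delta_1)$.

\subsection{The 2-agent game with individual marginal costs}

For $N=2$, let $\mathcal A=\{x:G_2(2,x)\ge D_1\}$ be the set of routes on which agent 2 is willing to follow. Put
\[
C=\max_{x\in\mathcal A}G_1(2,x),\qquad Q=-\beta_2D_1/\beta_1,
\]
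with $C=-\infty$ if $\mathcal A$ is empty, and let $T=t_o-\sqrt{\beta_2D_1}$.

\begin{theo}\label{th:two}
For two agents, $n$ routes and any $c_o^1,c_o^2>0$, the limit SPEs $(t_1,x_1,t_2,x_2)$ are exactly the following.

\noindent(1) If $C\ge Q$: $(t_o,x,t_o,x)$, where $x\in\mathcal A$ attains $C$.

\noindent(2) If $C\le Q$: $(T,x_1,t_o,x_2)$, where $x_i$ is $1$-optimal for $i$.
\end{theo}

\section{Discussion}\label{sec:disc}

\subsection{Comparison with the two-agent game of \cite{wl}}

With a common marginal cost $c_o$, Theorem~\ref{th:two} gives cooperation exactly when $D_1\le G(2)$. For two routes with $\delta_2=\lambda\delta_1$, the value of $G(2)$ is
\[
\frac{r}{2\lambda\delta_1},\qquad(\lambda-1)c_o\delta_1-\frac{(\lambda-2)r}{2\lambda\delta_1},\qquad\text{or}\qquad\frac{r}{2\delta_1},
\]
according as $c_o\delta_1^2$ lies below, in, or above $[r/(2\lambda),r/\lambda]$. This recovers all five cases of \cite[Theorem~1]{wl}.

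For unequal marginal costs, \cite[Section~IV-B]{wl} proposes a neutrality state in which both agents arrive at $t_o$ on different routes. Theorem~\ref{th:two} excludes it: agent 2 would gain almost $D_1$ by arriving slightly earlier.

Route choice also has effects that two agents cannot display. Take $(\delta_1,\delta_2)=(1,6)$, $c_o=1$ and $r=12$. Then $G(2)=1$, $G(3)=3$ and $G(4)=4$. With equal gaps $D\in(1,3/2)$, two agents compete on the hard route, whereas three agents cooperate on the easy one.

Moreover, agents with a common marginal cost need not share a route. With the same routes and costs, let $\beta=(8,4,2,1)$ and $E=(122,121.5,121,1)$. By Theorem~\ref{th:main}(3), the first three agents take the easy route together and arrive at $t_o-\sqrt{123}$. The fourth takes the hard route and arrives at $t_o$.

\subsection{The role of individual strength}

With two agents, the stronger never arrives later than the weaker, and the weaker arrives at $t_o$. Both properties persist in Theorem~\ref{th:main}, but neither holds in general.

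\begin{prop}\label{pr:ex}
Let $N=3$, $n=1$, $\delta_1=1$ and $r=12$.

\noindent(1) If $E=(6,2,1)$ and $\beta=(10,5,1)$, the unique limit SPE is one flock arriving at $t_o-\sqrt7$.

\noindent(2) Let $Z\ge6$, $E=(Z+7,5,1)$ and $(a_1,a_2,a_3)=(1-\frac1Z,1-\frac1{2Z},1)$. In the unique limit SPE, agent $2$ arrives alone at $t_o-\sqrt Z$, and agents $1$ and $3$ arrive together at $t_o$.
\end{prop}

In the first example, the flock travels early so that agent 3 would refuse to follow a deserting agent 2. In the second, the blocks $\{1\},\{2,3\}$ satisfy (T1) and the gap between them is arbitrarily large. Hence (T2) cannot be replaced by a lower bound on the gaps that ignores the strengths. Similar departures from the usual timing were obtained in \cite{wml} by introducing time windows and discrete time. Here a third agent suffices.

\subsection{Interpretation for bird migration}

Tiers can represent habitat types, each containing several similar sites. Theorem~\ref{th:main}(3) then predicts one wave of arrivals per habitat type, with the strongest birds in the first wave. The route of a wave depends on its size. For $\mu<\mu'$, the difference $f_i(\mu,x)-f_i(\mu',x)$ strictly decreases with $\delta_x$, so a larger wave never takes a harder route than a smaller one.

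\section{Conclusion}\label{sec:conc}

We determined the limit SPEs of the timing and route selection game for any number of agents in three regimes. We also found exact thresholds for equal gaps and a common marginal cost, and solved the two-agent game for all marginal costs. Intermediate gaps remain unresolved here, as do tiers with individual marginal costs. Proposition~\ref{pr:ex} shows that a complete solution must allow flocks whose members are not consecutive in strength.

\appendix

Each statement is proved for every sequence of $\epsilon$-SPEs and histories. We may therefore pass to subsequences along which ranks, routes and flocks are constant and bounded quantities converge. Along such a subsequence, the negation of $A\lesssim B$ is $A\gg B$. Actions are written as pairs (lead, route), and $y^+=\max\{y,0\}$.

Since $a_q\beta_{p+1}\ge1$ for $p<q$, the definition of $\bar y$ gives
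\begin{equation}\label{eq:W}
W_q\ge E_j+\gamma-a_q\bar y_j\qquad(q>j).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pr:guar}]
The bound $v_i\gtrsim W_i$ is the case $j=\rho=i$, $y=\bar y_i$, in which (b) is \eqref{eq:W}. We prove the general statement by backward induction on $i$.

Put $z_q=y+\gamma\sum_{p=q+1}^j\beta_p$ for $i\le q\le j$. Whatever agent $i$ does,
\begin{equation}\label{eq:succ}
v_q\gtrsim E_\rho+\gamma-a_qz_i\qquad(q>i).
\end{equation}
For $q>j$ this follows from (b) and $v_q\gtrsim W_q$. For $q\le j$, hypotheses (a) and (b) still hold at the turn of $q$ with the same $j,\rho,y$. Thus $v_q\gtrsim E_\rho-a_qz_q$, and \eqref{eq:succ} follows from $z_i\ge z_q+\gamma\beta_q$.

For $\tau\le\rho$ let $\pi_\tau=z_i+\beta_{i+1}(E_\tau-E_\rho)$. As $a_q\beta_{i+1}\ge1$, \eqref{eq:succ} implies
\begin{equation}\label{eq:price}
v_q\gtrsim E_\tau+\gamma-a_q\pi_\tau\qquad(q>i).
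\end{equation}
Fix $\eta>0$. Let $\tau$ be the least rank such that fewer than $\tau$ predecessors of $i$ have lead above $\pi_\tau+\eta$. By (a), there is such a $\tau\le\rho$. Let agent $i$ deviate to the lead $\pi_\tau+2\eta$ on a $1$-optimal route.

Suppose that a successor then takes a lead $y'\ge\pi_\tau+2\eta$. Let $\mu$ be the size of its flock and $q>i$ the last mover in that flock. Let $\tau'-1$ be the number of predecessors of $i$ with lead above $y'$, so that $\tau'\le\tau$. Then $y'>\pi_{\tau'}+\eta$. This is clear if $\tau'=\tau$, and follows from the minimality of $\tau$ otherwise. Agent $q$ has rank at least $\tau'+\mu-1$, so \eqref{eq:gamma} gives
\[
v_q\le E_{\tau'}+\gamma-a_q\pi_{\tau'}-a_q\eta,
\]
contradicting \eqref{eq:price}.

The deviation therefore gives agent $i$ rank at most $\tau$. Its payoff is at least $E_\tau-a_i\pi_\tau-2a_i\eta\ge E_\rho-a_iz_i-2a_i\eta$, because $a_i\beta_{i+1}<1$. Let $\eta\to0$.
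\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:sort}]
Summing (T1) gives
\begin{equation}\label{eq:narrow}
E_\rho-E_{\rho+d}<G(\mu)-G(\mu-d)
\end{equation}
whenever $\rho,\rho+d\in B_k$ and $1\le d<\mu\le m_k$. In particular $E_{s_k}-E_{\ell_k}\le\gamma$. Comparing the defining sums term by term,
\begin{equation}\label{eq:err}
\bar y_i-L_k\le3\gamma\sum\nolimits_{j>i}\beta_j\qquad(i\in B_k).
\end{equation}
Put $H_k(a)=E_{s_k}+\gamma-aL_k$. An agent $i$ with rank at least $s_k$ and $|y_i|\ge L_k$ has $v_i\le H_k(a_i)$.

Fix $k<K$, and write $\ell=\ell_k$, $b=\ell+1$ and $\theta=\theta_\ell$. We first show that
\begin{align}
W_i&>H_{k'}(a_i)&&(i\in B_k,\ k'>k),\label{eq:I1}\\
E_\ell-a_bL_k&>H_{k'}(a_b)&&(k'>k),\label{eq:I2}\\
a_b(L_k-\bar y_b)&>\gamma,\label{eq:I3}\\
W_q&>H_k(a_q)&&(q>b).\label{eq:I4}
\end{align}
For $a\le a_b$, the recursion for $L$ shows that $H_{k'}(a)$ is nonincreasing in $k'>k$. So it suffices to check the first two inequalities for $k'=k+1$. By \eqref{eq:err} and $a_i\beta_b\le1-\theta$,
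\[
W_i-H_{k+1}(a_i)\ge\theta D_\ell-\gamma-3\gamma(\Lambda-1)>0 .
\]
Also $E_\ell-a_bL_k=H_{k+1}(a_b)+\gamma$. This proves \eqref{eq:I1} and \eqref{eq:I2}. Next, \eqref{eq:err} gives
\[
L_k-\bar y_b\ge\beta_b(D_\ell-2\gamma)-3\gamma\Lambda\beta_{b+1},
\]
and \eqref{eq:I3} follows from $D_\ell\ge8\Lambda\gamma$. Finally, for $q>b$ we use \eqref{eq:W} and $a_{b+1}\beta_b\ge1+\theta$:
\begin{align*}
W_q-H_k(a_q)&\ge a_{b+1}(L_k-\bar y_b)-(E_{s_k}-E_b)\\
&\ge(1+\theta)(D_\ell-2\gamma)-3\Lambda\gamma-D_\ell-\gamma\\
&>\theta D_\ell-(5+3\Lambda)\gamma\ge0 .
\end{align*}

We now show, by downward induction on $k<K$, that the $\ell_k$-th largest lead in the outcome is at least $L_k$. By the induction hypothesis, an agent $i$ with rank in $B_{k'}$, $k'>k$, receives at most $H_{k'}(a_i)$; for $k'=K$ this holds because $L_K=0$. By \eqref{eq:I1} and Proposition~\ref{pr:guar}, every agent $i\le\ell$ yet to move has rank at most $\ell$.

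Suppose that the $\ell$-th largest lead is below $L_k$. Then one of the agents $1,\dots,\ell$ has lead below $L_k$. Since the history is good, this agent had yet to move, and hence so had $b$. Apply Proposition~\ref{pr:guar} at the turn of $b$, with $j=b$, $\rho=\ell$ and $y=L_k$; hypothesis (b) follows from \eqref{eq:I4}. We get $v_b\gtrsim E_\ell-a_bL_k$, so $b$ has rank at most $\ell$ by \eqref{eq:I2}. Some agent $i\le\ell$ then has rank exceeding $\ell$. It must have moved within the given history, so its lead is at least $L_k$. But then the $\ell$-th largest lead is at least $L_k$, a contradiction. This completes the induction and proves (i).

For (ii), suppose that an agent $q>b$ yet to move takes a lead of at least $L_k$. If its rank is at least $s_k$, then $v_q\le H_k(a_q)$. If its rank lies in $B_{k'}$ with $k'<k$, then $v_q\le H_{k'}(a_q)$ by the induction above. In both cases \eqref{eq:I4} contradicts $v_q\gtrsim W_q$. Similarly, if $b$ has rank exceeding $\ell$ and lead at least $L_k$, then $v_b\le E_b+\gamma-a_bL_k<W_b$ by \eqref{eq:I3}, which is impossible.
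\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:tier}]
We use downward induction on $k$. Write $s,\ell,m,Y$ for $s_k,\ell_k,m_k,Y_k$, and put $L'=L_{k-1}$, with $L_0=\infty$. By the definitions and \eqref{eq:I3}, $L_k\le Y\le\bar y_s<L'$. In a good history, the predecessors of $s$ have leads at least $L'$. By Proposition~\ref{pr:sort}, the equilibrium leads of the successors of $s$ are below $L'$. So is that of $s$ if its rank is at least $s$.

Let $k=K$, and let $s$ choose lead $0$ and an $m$-optimal route. By backward induction every successor $j$ joins, given that $s+1,\dots,j-1$ have joined. Indeed, joining yields $E_j+G(m)$, while any other action with lead below $L'$ yields at most $E_s+G(m-(j-s))$, which is smaller by \eqref{eq:narrow}. Hence $v_s\gtrsim V_K$. With a lead below $L'$, agent $s$ can approach this payoff only in the stated outcome.

Now let $k<K$ and $b=\ell+1$. By \eqref{eq:Y},
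\[
V:=V_{k+1}=E_\ell+G(m)-a_bY .
\]
Equilibrium play keeps a history good, and so do all deviations considered below. Three facts hold after a good history at which $b$ has yet to move.

\smallskip
\noindent(F1) No successor of $b$ joins or passes an agent with lead at least $L_k$. This is Proposition~\ref{pr:sort}(ii).

\noindent(F2) $v_b\gtrsim V$, and $v_b\approx V$ if the rank of $b$ exceeds $\ell$. This is the induction hypothesis.

\noindent(F3) If the equilibrium lead of $i\in B_k$ is below the leads of all its predecessors, then $v_b\approx V$ and $b$ has lead below $L_k$. Indeed, the worst ranked of the agents $1,\dots,\ell$ is then one of $i,\dots,\ell$. It has rank at most $\ell$ by Proposition~\ref{pr:sort}(i), so the rank of $b$ exceeds $\ell$.

\smallskip
For a good history $h$ and an action $\alpha$ with lead $y_\alpha\in[L_k,L')$, let $\nu_h(\alpha)$ count the agents in $h$ that chose $\alpha$. Let $\rho_h(\alpha)-1$ count those with lead at least $y_\alpha$. If $i\in B_k$ moves at $h$, put
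\[
U_h(\alpha)=E_{\rho_h(\alpha)}+G(\nu_h(\alpha)+\ell-i+1)-a_iy_\alpha .
\]
This bounds the payoff from $\alpha$ when $b$ does not join. Call $y\in[L_k,L')$ \emph{dominant} at $h$ if it is below all leads in $h$ and
\[
\sup_{y\le y_\alpha<L'}U_h(\alpha)\lesssim E_i+G(\ell-i+1)-a_iy .
\]
Actions with lead between $y$ and the smallest lead in $h$, the latter excluded, satisfy this bound automatically. In the situation of (F3), the right side is at least $v_i$. This gives a fourth fact.

\smallskip
\noindent(F4) In the situation of (F3), the lead of $i$ is dominant if $U_h(\alpha)\lesssim v_i$ uniformly over the actions whose lead is below $L'$ and at least the smallest lead in $h$.

\smallskip
\noindent\textbf{Claim.} \emph{Suppose that the equilibrium action $(y,x)$ of $i\in B_k$ at a good history $h$ has a dominant lead, and that its flock ends with size $\mu$. Then}
\begin{equation}\label{eq:claim}
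G(\mu,x)-a_by\lesssim G(m)-a_bY .
\end{equation}

We prove the Claim by backward induction on $i$. Put $M=\ell-i+1$. By (F3), $\mu\le M$ and $v_b\approx V$. Suppose that \eqref{eq:claim} fails, that is,
\begin{equation}\label{eq:cheap}
E_\ell+G(\mu,x)-a_by\gg V .
\end{equation}

\emph{Step 1: the equilibrium payoff of $i+1$.} If $i=\ell$, then $G(\mu,x)\le0$. Agent $b$ could arrive just before $i$ on a $1$-optimal route and receive $\gtrsim E_\ell-a_by\gg V$. So $i<\ell$. Also, no member of $B_k$ has lead below $y$. Otherwise $b$ could join $i$ with rank at most $\ell$, and would again receive $\gg V$.

Let $y\le y_\alpha<L'$, $j\ge i$ and $1\le d<M$. Since $\nu_h(\alpha)+M\le m$ and $a_j\ge a_i$, dominance and \eqref{eq:narrow} give, uniformly in $\alpha$,
\begin{multline}\label{eq:dom}
E_{\rho_h(\alpha)}+G(\nu_h(\alpha)+M-d)-a_jy_\alpha\\
\ll E_{i+d}+G(M)-a_jy .
\end{multline}
Agent $i+1$ has lead in $[y,L')$, and $b$ is not in its flock. Consequently
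\begin{equation}\label{eq:path}
v_{i+1}\lesssim E_{i+1}+G(M)-a_{i+1}y .
\end{equation}
This is immediate if it joins $i$, and follows from \eqref{eq:dom} with $d=1$ otherwise.

\emph{Step 2: a profitable deviation.} Choose $z\approx y$ with $y<z<L'$ and $z$ below all leads in $h$. Let $\omega$ be the action with lead $z$ and an $M$-optimal route. For $i+2\le j\le b$, let $h_j$ extend $h$ by the action $(y,x)$ of $i$ and the action $\omega$ of $i+1,\dots,j-1$. We show by backward induction on $j$ that agent $j$ chooses $\omega$ at $h_j$. If it does, so do $j+1,\dots,b$, and by (F1) its payoff is
\[
J_j=E_{j-1}+G(M)-a_jz .
\]
Thus $v_j\gtrsim J_j$ after $h_j$.

Put $d=j-i-1\ge1$, so that the agents $j,\dots,b$ number $M-d$. An action $\alpha\ne\omega$ with lead in $[y,L')$ yields at most
\begin{equation}\label{eq:alt}
E_{\rho_{h_j}(\alpha)}+G(\nu_{h_j}(\alpha)+M-d)-a_jy_\alpha\ll J_j .
\end{equation}
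For $\alpha=(y,x)$, the inequality holds because the left side is at most $E_j+G(M)-a_jy$. For other $\alpha$ it follows from \eqref{eq:dom}, since $\nu_{h_j}(\alpha)=\nu_h(\alpha)$ and $\rho_{h_j}(\alpha)\ge\rho_h(\alpha)$.

It remains to exclude an equilibrium action $(y',x')$ with $y'<y$. If $j=b$, such an action gives a rank exceeding $\ell$, so $v_b\approx V\ll J_b$ by (F2) and \eqref{eq:cheap}. This is impossible.

If $j\le\ell$, then $y'$ is dominant at $h_j$ by (F4), using \eqref{eq:alt} and $U_{h_j}(\omega)\le J_j$. Let $\mu'$ be the final size of the flock of $j$. Its rank is at least $j$, so $v_j\gtrsim J_j$ implies
\[
G(\mu',x')-a_jy'\gtrsim G(M)-a_jy .
\]
Since $y'<y$, we may replace $a_j$ by $a_b>a_j$. By \eqref{eq:cheap}, agent $j$ then violates the Claim at $h_j$, contrary to the induction on $i$.

Hence, if $i+1$ deviates to $\omega$, all of $i+2,\dots,b$ follow. It receives $E_i+G(M)-a_{i+1}z$, which contradicts \eqref{eq:path}. The Claim is proved.

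\smallskip
\emph{The guarantee for $s$.} Fix a small $\eta>0$ with $z=Y+\eta<L'$. Let $s$ choose the action $\omega$ with lead $z$ and an $m$-optimal route.

After a good history, $b$ never takes a lead of at least $z$. If it did, it would be the last mover in a flock of some size $\mu\le m+1$, and
\[
v_b\le E_{s+\mu-1}+G(\mu)-a_bz\le V-a_b\eta .
\]
The last step uses \eqref{eq:narrow} if $\mu<m$, is an equality if $\mu=m$, and uses $D_\ell\ge\gamma$ if $\mu=m+1$. This contradicts (F2).

We show by backward induction that each $j\in\{s+1,\dots,\ell\}$ chooses $\omega$ at the history $h'_j$ in which $s,\dots,j-1$ have done so. Joining yields
\[
J'_j=E_j+G(m)-a_jz=U_{h'_j}(\omega).
\]
By \eqref{eq:narrow}, any other $\alpha$ with lead in $[z,L')$ yields at most
\[
U_{h'_j}(\alpha)\le E_s+G(m-(j-s))-a_jz\ll J'_j .
\]
Suppose that $j$ chooses $(y',x')$ with $y'<z$ and ends in a flock of size $\mu'$. Then $\mu'\le m-1$ by (F3), and $y'$ is dominant by (F4). From $v_j\gtrsim J'_j$ we get $G(\mu',x')-a_jy'\gtrsim G(m)-a_jz$. In particular $z-y'\gtrsim\beta_j\kappa$, where $\kappa=G(m)-G(m-1)>0$. Therefore
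\[
G(\mu',x')-a_by'\gtrsim G(m)-a_bz+(a_b-a_j)\beta_j\kappa .
\]
For small $\eta$ this contradicts the Claim. So all of $B_k$ joins, and $v_s\gtrsim V_k-a_s\eta$. Letting $\eta\to0$ gives $v_s\gtrsim V_k$.

\smallskip
\emph{The outcome.} Suppose that $s$ chooses $(y,x)$ in equilibrium and ends with rank at least $s$, in a flock of size $\mu$. Then $y\in[L_k,L')$, and every such lead is dominant at the turn of $s$. By (F3), $\mu\le m$. The Claim gives $y\gtrsim Y-\beta_b(G(m)-G(\mu,x))$, so
\[
v_s\lesssim V_k-(1-a_s\beta_b)\bigl(G(m)-G(\mu,x)\bigr).
\]
Since $v_s\gtrsim V_k$ and $a_s\beta_b<1$, we obtain $G(\mu,x)=G(m)$. Thus the flock is $B_k$, its route is $m$-optimal, and $y\approx Y$. The rank of $b$ exceeds $\ell$ by Proposition~\ref{pr:sort}(i), so the induction hypothesis describes the remaining tiers.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(1) Let agent 1 choose $(0,x)$. By backward induction every $j\ge2$ joins when all its predecessors have. Indeed, joining yields $E_j+G_j(N,x)$, and any other action yields at most $E_1+G_j(N-j+1)$. Hence $v_1\gtrsim E_1+G_1(N)$. This is the largest possible payoff of agent 1, and it is approached only in the stated outcome.

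(2) Take $\gamma=0$, so that $\bar y_i=y_i^*$. We show by downward induction on $j$ that agent $j$ has rank $j$ and travels alone on a $1$-optimal route with lead $\approx y_j^*$. Assume this for all larger indices. Then the first $j$ ranks are held by the agents $1,\dots,j$.

Let $i$ hold rank $j$, with lead $y$ and flock size $\mu$, and put $\rho=j-\mu+1$. Agent $i$ is the last mover in its flock, and at most $\rho-1$ agents have lead above $y$. We claim that
\begin{equation}\label{eq:noenvy}
y^+\gtrsim y_j^*,\qquad E_\rho-a_qy^+\lesssim W_q\quad(q>j).
\end{equation}
This is trivial for $j=N$. For $j<N$ put
\begin{align*}
p&=y^*_{j+1}+\beta_{j+1}(E_\rho-E_{j+1}),\\
p'&=y^*_{j+1}+\beta_{j+2}(E_\rho-E_{j+1})<p .
\end{align*}
By \eqref{eq:W}, $E_\rho-a_qp'\le W_q$ for $q>j+1$. Proposition~\ref{pr:guar}, with both of its indices equal to $j+1$, gives
\[
v_{j+1}\gtrsim E_\rho-a_{j+1}\max\{y,p'\}.
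\]
On the other hand, $v_{j+1}\approx W_{j+1}=E_\rho-a_{j+1}p$. Hence $y\gtrsim p\ge y_j^*$. Since $E_\rho-a_qp\le W_q$ for all $q>j$, this proves \eqref{eq:noenvy}.

The agents $i+1,\dots,j$ move after $i$ but rank ahead of it, so their leads exceed $y$. Thus at most $\rho-1-(j-i)$ predecessors of $i$ have lead above $y^+$. Proposition~\ref{pr:guar} now yields
\[
E_j+G_i(\mu,x_i)-a_i|y|=v_i\gtrsim E_\rho-a_iy^+ .
\]
By the hypothesis of case (2), this forces $\mu=1$, and then $x_i$ is $1$-optimal. So $W_i\lesssim v_i=E_j-a_i|y|\lesssim E_j-a_iy_j^*$. If $i<j$, however,
\[
W_i-(E_j-a_iy_j^*)=\sum_{q=i}^{j-1}(1-a_i\beta_{q+1})D_q>0 .
\]
Therefore $i=j$ and $y\approx y_j^*$.

(3) Apply Proposition~\ref{pr:tier} with $k=1$ to the empty history.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equal}]
The conditions $D<D_-$ and $D>D_+$ are the hypotheses of Theorem~\ref{th:main}(1) and (2). For the converses, let $M$ be the least maximizer of $G(\mu)-\mu D$ on $\{1,\dots,N\}$, and put $i=N-M+1$. Then
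\begin{equation}\label{eq:M}
G(M)-G(M-d)>dD\qquad(1\le d<M).
\end{equation}
In each case we let $i$ deviate on an $M$-optimal route. We show by backward induction that every $j=i+d$ follows, given that $i+1,\dots,j-1$ have followed.

(1) Let $D>D_-$. Then $M<N$ and $G(N)-G(M)<(i-1)D$. Suppose that all agents form one flock with lead $y\approx0$, and let $i$ deviate to the lead $y^++\epsilon$. Following gives $j$ a payoff $\approx E_{1+d}+G(M)$. Joining the old flock gives at most $E_j+G(N-d)$. This is smaller, because
\[
G(N-d)-G(M)\le(N-d-M)D<(i-1)D .
\]
Any other action gives at most $E_1+G(M-d)$, which is smaller by \eqref{eq:M}. So everyone follows, and $i$ receives $\approx E_1+G(M)>E_i+G(N)$, a contradiction.

(2) Let $D<D_+$, so that $M\ge2$. Suppose that the outcome converges to the cascade, and let $i$ deviate to the lead $0$. Following gives $j$ the payoff $E_j+G(M)$. Any other action with lead below those of $1,\dots,i-1$ gives at most $E_i+G(M-d)$, which is smaller by \eqref{eq:M}.

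For a remaining action, let $\rho<i$ be the first agent whose lead it matches or exceeds. The timing cost is then $\gtrsim a_jy_\rho^*\ge(j-\rho)D$. If $j$ joins $\rho$, its rank is at least $\rho+1$ and its payoff is $\lesssim E_j-D+G(M)$. Otherwise its rank is at least $\rho$ and its payoff is $\lesssim E_j+G(M-1)$. So everyone follows, and $i$ receives $E_i+G(M)>E_i$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:two}]
After $(0,x)$ with $x\in\mathcal A$, agent 2 receives at least $E_1$ by joining and less than $E_1$ otherwise, so it joins. After a lead above $\beta_2D_1$, passing agent 1 is worse than arriving at $t_o$. Hence $v_1\gtrsim E_1+\max\{C,Q\}$.

Let $(y,x)$ be the equilibrium action of agent 1. By passing it, agent 2 can get arbitrarily close to $E_1-a_2y^+$. There are three possibilities.
\begin{itemize}
\item Agent 2 passes. Then $v_1\le E_2<E_1+Q$, which is impossible.
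\item Agent 2 joins. Comparison with passing gives $x\in\mathcal A$, and $v_1=E_1+G_1(2,x)-a_1|y|$. The guarantee forces outcome (1).
\item Agent 2 is alone with rank 2. Comparison with passing gives $y\gtrsim\beta_2D_1$, so $v_1\lesssim E_1+Q+G_1(1,x)$. The guarantee and the optimality of agent 2's action force outcome (2).
\end{itemize}

Conversely, let agent 2 act optimally when it can, and otherwise pass agent 1 with loss at most $\epsilon$. The three bounds then hold exactly, so no action gives agent 1 more than $E_1+\max\{C,Q\}$. Each outcome in (1) attains this value.

In case (2), a route $x_1$ that is $1$-optimal for agent 1 lies outside $\mathcal A$, since $G_1(2,x_1)>0>Q\ge C$. After $(\beta_2D_1,x_1)$, it is therefore optimal for agent 2 to arrive at $t_o$ on any of its $1$-optimal routes. So each outcome in (2) attains the value as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:ex}]
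Here $G(2)=6$ and $G(3)=8$, and agent 3 can always obtain at least $1$.

(1) Let agent 1 choose a fixed lead $y\in(7,8)$. If agent 2 joins, agent 3 receives $9-y>1$ by joining and at most $1$ otherwise. So agent 2 receives $10-y/5>8$ by joining. A smaller lead gives it at most $8$. With a larger lead it is not joined, since agent 3 would receive less than $8-y<1$, and so it receives at most $6$. Hence both successors join, and letting $y\to7$ gives $v_1\gtrsim13.3$.

A flock of at most two gives agent 1 at most $12$. So in equilibrium all three share a lead $y$ with $|y|\lesssim7$. Suppose that $y\ll7$, and let agent 2 deviate to $y^++\epsilon$. Agent 3 receives $\approx8-y^+$ by following and at most $\max\{7-y^+,1\}$ otherwise, so it follows. Agent 2 then receives $\approx12-y^+/5\gg10-|y|/5$, a contradiction. Thus $y\approx7$.

(2) Let $z=\max\{y_1,y_2\}$. By passing both predecessors, agent 3 can approach $Z+7-z^+$. It never joins the flock with lead $z$, which would give at most $11-|z|$. Without rank 1 it therefore receives at most $7$, and at most $1$ if agents 1 and 2 travel together. Consequently, agent 1 or 2 can hold rank 1 only with a lead $\gtrsim Z$, and only with a lead $\gtrsim Z+6$ if they travel together.

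Suppose that $y_1\approx0$. Then agent 1 cannot hold rank 1, so without rank 1 agent 2 receives at most $7$. With a lead slightly above $Z$ it holds rank 1 and approaches $Z+7-a_2Z=7.5$. Hence agent 2 holds rank 1 with $y_2\approx Z$. Agent 3 then joins agent 1, which gives it $\approx7$ instead of at most $5$, and $v_1\approx11$.

Thus $v_1\gtrsim11$ in equilibrium. With rank 1, agent 1 receives $\lesssim Z+7-a_1Z=8$ if it is alone, and $\lesssim Z+13-a_1(Z+6)\le9$ if it travels with agent 2. Without rank 1 it receives at most $11-a_1|y_1|$. So $y_1\approx0$, and the outcome is as stated.
\end{proof}

\end{document}
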